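# RECOVERING REGRESSION QUANTILES FROM RUNNING k-NN QUANTILES WITH WIDE WINDOWS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Two-step quantile smoothers first replace $n$ independent responses by their running quantiles over windows of $k$ neighbours. We determine how wide the windows can be before accuracy is lost beyond repair. Suppose the errors are i.i.d. with a known bounded, continuous and positive density. Then, for every $2\le k\le n/3$ and every star-shaped set of uniformly bounded signals, the minimax mean square error from the running quantiles is at most a constant times that from raw Gaussian data. The fraction $1/3$ cannot be increased. Suppose instead that the error law is unknown, possibly heteroscedastic, and of smoothness $s$, that the design is equispaced, and that $n^{4/5}\le k=o(n)$. For $2<s\le4$, the minimax rate for a twice differentiable quantile curve at an interior point is then $n^{-2/5}+(k/n)^s$. For each $s\ge4$ the usual rate survives exactly when $k=O(n^{9/10})$, and for $n^{4/5}\ll k\ll n^{9/10}$ an explicit second step has the limit distribution of local linear quantile regression on the raw data. Binned quantiles, running means and linear second steps all lose the usual rate when $k\gg n^{4/5}$.

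*Key words and phrases:* Binning, k-NN method, local linear kernel smoothing, median filter, minimax rate, regression quantile, running quantile.

## 1. Introduction

Reference centile curves are often constructed in two steps. Let $Y_1,\dots,Y_n$ be the responses, sorted by the covariate. Fix $0<p<1$ and a window size $k$, and put $r=\lceil pk\rceil$. The first step computes the running quantiles
$$M_j=\text{the } r\text{th smallest of } Y_j,\dots,Y_{j+k-1},\qquad 1\le j\le n-k+1 .$$
The second step uses only the sequence $M=(M_j)$. Healy, Rasbash and Yang (1988) fitted polynomials to it. Yu (1999) applied a local linear smoother, aiming at the asymptotic mean square error (AMSE) of direct check function fitting (Fan, Hu and Truong (1994), Yu and Jones (1998)). For a uniform design, quantile curve $q$, kernel $K$ and bandwidth $h$, this is
$$\frac{h^4}{4}\,q''(x)^2\Big(\int u^2K\Big)^2+\frac{p(1-p)\int K^2}{nh\,f(x)^2},\tag{1}$$
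where $f(x)$ is the conditional density of the response at $q(x)$.

Yu made two further claims: the value of $k$ is immaterial provided $k\to\infty$ and $n-k\to\infty$, and overlapping windows differ essentially from bins. For a linear second step the first claim cannot hold uniformly. The phase of a component of $q$ with period $k/n$ is invisible to its expectation, and this forces an error of order $(k/n)^2$, exactly as for bins (Section 4.3). The question behind both claims is whether the information has really been destroyed, or whether a better second step can retrieve it.

Earlier theory concerns narrow windows, or treats $M$ itself as the estimate. Bhattacharya and Gangopadhyay (1990) expanded the k-NN quantile for $k$ of order $n^{4/5}$. Brown, Cai and Zhou (2008) and Cai and Zhou (2009) reduced median regression to Gaussian regression through medians of narrow bins. Volgushev, Chao and Cheng (2019) studied how small subsamples may be when their quantile estimates are averaged. Mallows (1980) analysed nonlinear smoothers through their linear components, and Arias-Castro and Donoho (2009) showed that median and linear filters have the same worst-case rates at a fixed noise level. The obstruction to inverting a linear window is familiar from boxcar deconvolution (Johnstone and Raimondo (2004)). We know of no earlier recovery result for running quantiles that goes below the resolution of the window.

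We show that running quantiles, unlike running means, can be inverted statistically. With a known bounded, continuous and positive error density, windows holding up to a third of the sample cost only a constant factor over any star-shaped set of uniformly bounded signals (Theorem 1). No smoothness of the signal is needed, and the fraction is sharp (Theorem 3). For twice differentiable curves, an equispaced design, an interior point and a smooth error law, (1) is attained whenever $n^{4/5}\ll k\ll n$ if the law is known. If the law is unknown and has four bounded derivatives, (1) is attained whenever $n^{4/5}\ll k\ll n^{9/10}$ (Theorem 2). No further smoothness of the law improves the exponent $9/10$ (Theorem 4).

Section 2 gives the method, Section 3 the upper bounds, and Section 4 the limits on the window.

## 2. The Method

Throughout, the $Y_i$ are independent with continuous distributions, and so are almost surely distinct. We write $x_i=i/n$, $w=k/n$, and $z_j=\{j+(k-1)/2\}/n$ for the centre of window $j$. The indicator of an event is $I(\cdot)$, and $c,C$ are positive constants that may change from line to line. To *clip* a number to an interval is to replace it by the nearest point of the interval.

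### 2.1. What the moves reveal

The windows just left and just right of $i$ have quantiles $L_i=M_{i-k}$ and $R_i=M_{i+1}$. Define the unobserved comparisons and the observed moves
$$a_i=I(Y_i<L_i),\qquad b_i=I(Y_i<R_i),\qquad S_j=\operatorname{sign}(M_{j+1}-M_j).$$
Part (i) below is a form of the updating rule behind fast median filters (Huang, Yang and Tang (1979)). Part (ii) has no counterpart for running means.

**Lemma 1.** (i) *For $1\le j\le n-k$, $S_j=b_j-a_{j+k}$.*

(ii) *Let $2k<i\le n$. If $S_{i-2k}=-1$ and $L_{i-k}\le L_i$, then $a_i=1-S_{i-k}$. If $S_{i-2k}=1$ and $L_{i-k}\ge L_i$, then $a_i=-S_{i-k}$.*

**Proof.** Let $y_-<y_+$ be the $(r-1)$th and $r$th smallest of $Y_{j+1},\dots,Y_{j+k-1}$, taken infinite if they do not exist. Then $M_j$ and $M_{j+1}$ are $Y_j$ and $Y_{j+k}$ clipped to $[y_-,y_+]$. If $S_j=1$, then $Y_j\le M_j<M_{j+1}\le Y_{j+k}$, so $(b_j,a_{j+k})=(1,0)$. The case $S_j=-1$ is symmetric. If $S_j=0$, both observations lie below $y_-$ or both lie above $y_+$, so $b_j=a_{j+k}$. This proves (i). The same description gives
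$$Y_j<M_j\ \Rightarrow\ b_j=1,\qquad Y_j>M_j\ \Rightarrow\ b_j=0.\tag{2}$$

In the first case of (ii), $a_{i-k}=1$, so $Y_{i-k}<L_{i-k}\le M_{i-k}$ and $b_{i-k}=1$. Now apply (i). The second case is symmetric. ∎

Call $i$ *certified* if either condition in (ii) holds. Certification is observable and depends only on $Y_{i-2k},\dots,Y_{i-1}$. At a certified index we learn exactly whether the new observation falls below a known threshold.

### 2.2. An explicit second step

Fix $x_0\in(0,1)$ and put $i_0=\lfloor nx_0\rfloor$ and $j_0=i_0-\lfloor k/2\rfloor$. Let $K$ be a symmetric Lipschitz density supported on $[-1,1]$. For a sequence $v$ write
$$\langle v\rangle_i=\sum_lK\{l/(nh)\}\,v_{i+l}\Big/\sum_lK\{l/(nh)\}.$$
At interior points of an equispaced design this is the local linear fit. Put $U_j=I(S_j=1)$ and $D_j=I(S_j=-1)$. A dot in a subscript marks the index being averaged.

(a) *Pilot estimates of the means of $a_i$ and $b_i$.* Let $\tilde\alpha_i$ be the larger root of
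$$\langle D_{\cdot-2k}\rangle_i\,z^2-\langle D_{\cdot-2k}(1-S_{\cdot-k})\rangle_i\,z+\langle D_{\cdot-2k}D_{\cdot-k}\rangle_i=0,\tag{3}$$
and let $\tilde\beta_i=\tilde\alpha_{i+k}+\langle S\rangle_i$. Both are clipped to $[p/2,(1+p)/2]$, and set to $p$ when undefined. Their difference is estimated more accurately from repeated moves, by
$$\tilde\Gamma_i=\frac{\langle U_{\cdot-k}U_\cdot\rangle_i}{\tilde\beta_{i-k}(1-\tilde\alpha_{i+k})}-\frac{\langle D_{\cdot-k}D_\cdot\rangle_i}{(1-\tilde\beta_{i-k})\tilde\alpha_{i+k}} .$$

(b) *Pooling across windows.* With $\nu=w^{1/2}+(h/w)^{1/2}$ and $J=\lceil\nu^{-1/2}\rceil$, put
$$\hat\alpha=\frac1J\sum_{m=1}^J\Big\{\tilde\alpha_{i_0-mk}+\sum_{l=1}^m\big(\tilde\Gamma_{i_0-lk}-\langle S\rangle_{i_0-lk}\big)\Big\}.$$
If the conditional error distribution $F(\cdot|x)$ is known, the estimator is
$$\hat q_F=\langle L\rangle_{i_0}-F^{-1}(\hat\alpha\,|\,x_0).$$
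Otherwise, continue as follows.

(c) *The density.* In a block of indices let $j'<j''$ be locations of the two extremes of $M_j$, and put
$$\varphi=\frac{\sum_{j'\le j<j''}S_j}{k(M_{j''}-M_{j'})},\qquad \zeta=z_{j''}-\frac1n\sum_{j'\le j<j''}\frac{M_j-M_{j'}}{M_{j''}-M_{j'}} .$$
The ratio $\varphi$ is a moving-window analogue of the spacing estimator of Siddiqui (1960). Let $\hat f$ be the straight line through the two points $(\zeta,\varphi)$ given by the blocks $[j_0-2k,j_0-k]$ and $[j_0+k,j_0+2k]$.

(d) *The curvature of the error distribution.* Let "av" denote the average over $j_0\le i<j_0+k$. Put
$$\lambda_i=\frac{j_0+k-i}{k+1},\quad \mu_i=2\lambda_i-1,\quad \hat d_i=\frac{R_i-L_i}2,\quad \hat e_i=M_{j_0}-\lambda_iR_i-(1-\lambda_i)L_i,$$
and $\hat Q=\operatorname{av}\{(\mu_i^2-1)\hat d_i^2+2\mu_i\hat d_i\hat e_i\}$. Solve
$$p=\operatorname{av}\{\lambda_i\tilde\beta_i+(1-\lambda_i)\tilde\alpha_i+\hat f(x_i)\hat e_i\}+\hat g\,\hat Q\tag{4}$$
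for $\hat g$, using bandwidth $h^2$ for the pilots in this equation only. Clip $\hat g$ to $[-B,B]$, where $B$ is the constant of Section 3.2, and set $\hat g=0$ if $\hat Q=0$. The estimator is
$$\hat q=\Big\langle\frac{L+R}2\Big\rangle_{i_0}-\frac{\hat\alpha+\tilde\Gamma_{i_0}/2-p-\hat g\langle\hat d^2\rangle_{i_0}}{\hat f(x_0)} .\tag{5}$$
None of these steps requires iteration.

## 3. The Model and Mean Square Error

### 3.1. Bounded signals and a known error law

Let $Y_i=\theta_i+\epsilon_i$, where the errors are i.i.d. with known distribution function $F$. Assume that $F'$ is bounded, continuous and positive on the real line. For $\Theta\subset\mathbb R^n$ let
$$\mathcal R_k(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta(M)-\theta\|^2,$$
with the Euclidean norm. Let $\mathcal R(\Theta)$ be the minimax risk when a $N(\theta,I_n)$ vector is observed in full. A set is *star-shaped* if it contains the segments joining one of its points to all the others.

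**Theorem 1.** *There is a constant $C$, depending only on $F$, $p$ and $B$, such that*
$$\mathcal R_k(\Theta)\le C\,\mathcal R(\Theta)$$
*for all $2\le k\le n/3$ and all star-shaped $\Theta\subset[-B,B]^n$.*

Two lemmas are needed. If $|M_j|>\Lambda$, at least $k\min(p,1-p)$ observations in window $j$ lie outside $[-\Lambda,\Lambda]$. A union bound over subsets therefore gives $\Lambda=\Lambda(F,p,B)$ such that, for any $3k$ consecutive observations,
$$P(|M_j|>\Lambda\text{ for some window among them})\le e^{-k}.\tag{6}$$
Let $\chi_i=I(i\text{ is certified and }|L_i|\le\Lambda)$.

**Lemma 2.** *Uniformly in $k\ge2$ and $\theta\in[-B,B]^n$, every $A\subset\{2k+1,\dots,n\}$ satisfies*
$$P(\chi_i=0\text{ for all }i\in A)\le(1-c)^{|A|}.$$

**Proof.** First let $k$ exceed a large constant $k_0$. Cut the indices into blocks of length $\lfloor k/2\rfloor$. By keeping one parity and every tenth block, we can retain at least $|A|/20$ elements of $A$. The $\chi_i$ in different retained blocks are independent. It is thus enough to treat $m\le k$ indices of equal parity in one block.

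For each such $i$ consider the two columns
$$(Y_{i-2k},Y_{i-k},Y_i),\qquad (Y_{i+1-2k},Y_{i+1-k},Y_{i+1}),$$
adding an independent $Y_{n+1}$ with law $F$ if necessary. Exchanging these columns alters neither $L_{i'-k}$ nor $L_{i'}$ for any retained $i'$ in the block, including $i'=i$. Indeed, those windows separate an exchanged pair only if $i'\equiv i+1\pmod k$.

Call $i$ *good* if all six entries lie in $[-\Lambda-1,\Lambda+1]$, one column has its first entry above $\Lambda$ and its second below $-\Lambda$, and the other has its first entry below $-\Lambda$ and its second above $\Lambda$. These events are independent and have probability at least $c$.

Condition on the unordered pairs of columns and on all other observations. This fixes the good indices and all the levels $L_{i-k},L_i$. The orders of the pairs remain independent. For a good pair each order has probability at least $c$, since $F'$ is bounded above and below on compact sets. If both levels lie in $[-\Lambda,\Lambda]$, then by (2) one order gives $S_{i-2k}=-1$ and the other gives $S_{i-2k}=1$. Whichever level is larger, one of the orders gives $\chi_i=1$.

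By (6), the probability that all $m$ indicators vanish is at most $(1-c^2)^m+e^{-k}$. This is at most $(1-c^2/2)^m$ for $k\ge k_0$, because the two powers differ by at least $c^22^{-k}$.

For $k<k_0$ the $\chi_i$ have a bounded range of dependence, so it suffices that $P(\chi_i=1)\ge c$. Let $r\ge2$. Require that $Y_{i-2k},\dots,Y_{i-1}$ lie in $[-\Lambda,\Lambda]$, that $Y_{i-k}$ is the smallest of them, that $Y_{i-2k}$ is the largest of the first $k$, and that the last $k-1$ exceed $Y_{i-2k}$. This event has probability at least $c$, and it gives $S_{i-2k}=-1$ and $L_{i-k}\le L_i$. If $r=1$, use the mirror image. ∎

**Lemma 3.** *There is $c_0>0$ with the following property. For any $\theta^0,\theta^1\in[-B,B]^n$ at distance $d$, there is a test based on $M$ between the parts of the cube within $c_0d$ of $\theta^0$ and of $\theta^1$, with both error probabilities at most $Ce^{-c_0d^2}$.*

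**Proof.** Let $\Delta=\theta^1-\theta^0$, and let $d_1,d_2,d_3$ be its norms on the index ranges $[1,k]$, $(k,2k]$ and $(2k,n]$. Let $\bar f=\sup F'$, let $\underline f$ be the minimum of $F'$ on $[-\Lambda-B,\Lambda+B]$, and put $\gamma=\underline f/(2\bar f)$. Choose $j$ to maximize $\gamma^{-j}d_j$. Then $d_j\ge\gamma^2d/2$, and $d_{j+1}\le\gamma d_j$ if $j<3$.

Under $\theta$, the variables $a_i-F(L_i-\theta_i)$ are bounded martingale differences. So are the $b_i-F(R_i-\theta_i)$ in reverse time. For each statistic below, its *drift* is the expression obtained on replacing $a_i$ and $b_i$ by these conditional means. By Azuma's inequality, the statistic differs from its drift by more than $t$ with probability at most $4e^{-ct^2/d^2}$.

If $j=3$, use
$$T=\sum_{i>2k}\chi_i\Delta_i\{F(L_i-\theta_i^0)-a_i\}.$$
This is observable by Lemma 1, and $\chi_i$ is predictable. The drift is zero at $\theta^0$ and at least $\underline f\sum\chi_i\Delta_i^2$ at $\theta^1$. Following a device of Impagliazzo and Kabanets (2010), apply Lemma 2 to a random set containing each $i>2k$ independently with probability $1-e^{-\Delta_i^2}$. This gives
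$$E\exp\Big(-\sum\chi_i\Delta_i^2\Big)\le\prod_{i>2k}\{1-c(1-e^{-\Delta_i^2})\}\le e^{-c'd_3^2}.$$
Hence the drift at $\theta^1$ exceeds $cd^2$, except with probability $e^{-cd^2}$.

If $j<3$, sum over the $j$th range and use
$$T=\sum\Delta_i\{F(R_i-\theta^0_i)-F(L_{i+k}-\theta^0_{i+k})-S_i\},$$
which is defined because $n\ge3k$. By Lemma 1(i) the drift is zero at $\theta^0$. Outside the event in (6), the drift at $\theta^1$ is at least
$$\underline fd_j^2-\bar fd_jd_{j+1}\ge\underline fd_j^2/2 .$$
That event has probability at most $e^{-cd^2}$, since $d_j^2\le4B^2k$.

In both cases the probability bounds hold under every $\theta$ in the cube, and moving $\theta$ by $c_0d$ changes the drift by at most $2\bar fc_0d^2$. For small $c_0$, comparing $T$ with $cd^2/2$ gives the test. ∎

**Proof of Theorem 1.** We pass from tests to an estimator as in Le Cam (1973) and Birgé (2006). See Neykov (2023) for the link between local entropy and Gaussian minimax risk.

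Put $c_1=c_0/64$ and $\sigma^2=2/c_1$, where we may assume $c_0\le 1$. Since $\Theta$ is star-shaped, rescaling shows that its Gaussian minimax risk at variance $\sigma^2$ is at most $\sigma^2\mathcal R(\Theta)$. Suppose more than $e^{c_1d^2}$ points of $\Theta$ have pairwise distances in $(d/4,d]$, where $c_1d^2\ge4\log2$. Fano's inequality then bounds the same risk below by $d^2/128$. Hence, for
$$d\ge d_*:=C\{1+\mathcal R(\Theta)^{1/2}\},$$
every subset of $\Theta$ of diameter at most $d$ splits into at most $e^{c_1d^2}$ sets of diameter at most $d/2$.

Let $\mathcal N\subset\Theta$ be a maximal set with pairwise distances exceeding $d_*$. Repeated splitting shows that a set of diameter at most $d$ contains at most $e^{2c_1d^2}$ points of $\mathcal N$.

Test every pair in $\mathcal N$ by Lemma 3. Let $\mathcal D(u)$ be the largest distance from $u$ to a point that defeats it, or zero if there is none. Let $\hat\theta$ minimize $\mathcal D$. Of any two points one defeats the other, so $\|\hat\theta-u\|\le\mathcal D(u)$ for every $u\in\mathcal N$. Take $u$ within $d_*$ of $\theta$. For $d\ge d_*/c_0$,
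$$P\{d<\mathcal D(u)\le2d\}\le C\exp(32c_1d^2-c_0d^2)=Ce^{-c_0d^2/2}.$$
Summing over dyadic $d$ gives $\mathcal R_k(\Theta)\le C\{1+\mathcal R(\Theta)\}$.

Finally, $\mathcal R_k(\Theta)\le\operatorname{diam}^2\Theta$. Also $\Theta$ contains a segment of length at least $\operatorname{diam}\Theta/3$, so a two-point bound gives $\mathcal R(\Theta)\ge c\min(1,\operatorname{diam}^2\Theta)$. The additive constant can therefore be dropped. ∎

**Remark 1.** For standard normal errors, $\mathcal R(\Theta)\le\mathcal R_k(\Theta)$ trivially. Running quantiles of any width $2\le k\le n/3$ thus preserve the minimax rate over bounded Hölder classes, bounded monotone functions, and bounded step functions with at most a given number of jumps. The estimator in this proof is not intended for computation.

### 3.2. Smooth quantile curves

Now let $Y_i=q(x_i)+\epsilon_i$, where $\epsilon_i$ has continuous distribution function $F(\cdot|x_i)$ and $F(0|x)=p$. For $s>2$ and a fixed, sufficiently large $B$, the class $\mathcal P_s$ is defined by two conditions.

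1. The curve satisfies $|q'|,|q''|\le B$.
2. On $[-1/B,1/B]\times[0,1]$, the function $F(u|x)$ has Hölder norm of order $s$ at most $B$, and $\partial_uF\ge1/B$.

For integer $s$, the Hölder condition means that derivatives of order $s-1$ are Lipschitz. Put $f(x)=\partial_uF(0|x)$ and
$$Z=\langle I(\epsilon\le0)-p\rangle_{i_0},\qquad q^*=\langle q(x_\cdot)\rangle_{i_0}-Z/f(x_0).$$
The variable $q^*$ is the usual linear representation of the local linear check function estimator on the raw data. When $q''$ is continuous at $x_0$, it is asymptotically normal with AMSE (1).

**Theorem 2.** *Let $2<s\le4$, $h\asymp n^{-1/5}$, $k/n^{4/5}\to\infty$ and $w=k/n\to0$. The following hold uniformly over $\mathcal P_s$.*

(i) *Known error law: $\hat q_F=q^*+o_P(n^{-2/5})$.*

(ii) *Unknown error law: $\hat q-q(x_0)=O_P(n^{-2/5}+w^s)$. If $w^s=o(n^{-2/5})$, then $\hat q=q^*+o_P(n^{-2/5})$.*

We begin with the population quantities. Note that $h=o(w)$, $\nu\to0$, $Jw\to0$ and $k^{-1/2}=O(\nu h^2)$.

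Let $G_i$ be the distribution function of $Y_i$, and let $t_j$ solve $\sum_{i=j}^{j+k-1}G_i(t)=kp$. Taylor expansion gives $t_j=q(z_j)+O(w^2)$ and
$$G_{j+k}(t_j)-G_j(t_j)=-wf(z_j)q'(z_j)+O(w^2).$$
Hence $t_{j+1}-t_j=\{q'(z_j)+O(w)\}/n$. Put $\alpha_i=G_i(t_{i-k})$ and $\beta_i=G_i(t_{i+1})$. Since $\partial_xF(u|x)=O(|u|)$, the sequences
$$t_{i-k}-q(x_i),\qquad t_{i+1}-q(x_i),\qquad \alpha_i-p,\qquad\beta_i-p\tag{7}$$
are $O(w)$ and have increments $O(w/n)$.

Hoeffding's inequality gives, for $u$ below a fixed constant,
$$P(|M_j-t_j|>u)\le Ce^{-cku^2}.\tag{8}$$
So $\max_j|M_j-t_j|\le\delta:=C(\log n/k)^{1/2}$ with probability tending to one, and any average of the $|M_j-t_j|$ with fixed weights is $O_P(k^{-1/2})$.

Let $a_i^*=I(Y_i<t_{i-k})$ and $b_i^*=I(Y_i<t_{i+1})$, and define $S^*,U^*,D^*$ from them through Lemma 1(i). As $Y_i$ is independent of $L_i$ and $R_i$, (8) shows that each variable differs from its starred version with probability $O(k^{-1/2})$. Write $O_1(\cdot)$ for a bound on the expected absolute value.

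**Lemma 4.** *The following hold uniformly in the indices used in Section 2.2.*

(i) *For bandwidth $h$ or $h^2$,*
$$\tilde\alpha_i=\langle\alpha\rangle_i+\xi_i+O_1(\nu h^2),\qquad\tilde\beta_i=\langle\beta\rangle_i+\xi_i'+O_1(\nu h^2).$$
*Here $\xi_i$ and $\xi'_i$ are linear combinations, with bounded nonrandom coefficients, of the centred starred versions of the local averages defining the respective estimates.*

(ii) *$\tilde\Gamma_i=\langle\beta-\alpha\rangle_i+O_1(\nu h^2)$.*

(iii) *$\hat\alpha=\langle\alpha\rangle_{i_0}+Z+O_1(\nu^{1/4}h^2)$.*

**Proof.** We have $U_j^*=b_j^*(1-a^*_{j+k})$ and $D_j^*=(1-b_j^*)a_{j+k}^*$. By independence, the starred polynomial in (3) has, before local averaging, expectation
$$(1-\beta_{i-2k})\,(z-\alpha_i)\,\{\alpha_{i-k}z-(\alpha_{i-k}-\beta_{i-k})_+\}.$$
By (7), each factor oscillates by $O(wh)$ over the kernel support. The average of the product is therefore the product of the averages, up to $O(w^2h^2)$ in each coefficient. The latter polynomial has roots $\langle\alpha\rangle_i=p+O(w)$ and $O(w)$.

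The clipped larger root is a bounded function of the coefficients and is smooth near their limiting values. A starred local average has independent terms, since $2nh<k$. Its variance is thus $O(h^4)$ for bandwidth $h$, and $O(h^3)$ for bandwidth $h^2$. Linearization leaves the remainder
$$O_1(k^{-1/2}+w^2h^2+h^3)=O_1(\nu h^2).$$
The same argument applies to $\tilde\beta_i$, because $ES^*_i=\beta_i-\alpha_{i+k}$. This proves (i).

Next,
$$EU^*_{i-k}U_i^*=\beta_{i-k}(\beta_i-\alpha_i)_+(1-\alpha_{i+k}),\qquad ED^*_{i-k}D_i^*=(1-\beta_{i-k})(\alpha_i-\beta_i)_+\alpha_{i+k}.$$
These are $O(w)$, so the numerators in $\tilde\Gamma_i$ have random error $O_1(w^{1/2}h^2+k^{-1/2})$. The denominators are bounded below, and their error $O_1(h^2)$ is multiplied by $O(w)$. Factoring the averages as before gives (ii).

The variables $b_i^*-a_i^*$ and $a_i^*-I(\epsilon_i\le0)$ have variance $O(w)$. Up to $O_1(\nu h^2)$, therefore, $\tilde\Gamma_i=\langle b^*-a^*\rangle_i$ and $\langle a^*\rangle_{i_0}=\langle\alpha\rangle_{i_0}+Z$. Telescoping the identity $a^*_{j+k}=a_j^*+(b_j^*-a_j^*)-S_j^*$ gives
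$$\hat\alpha-\langle a^*\rangle_{i_0}=\frac1J\sum_{m=1}^J\big\{\xi_{i_0-mk}-\langle a^*-\alpha\rangle_{i_0-mk}\big\}+O_1(J\nu h^2).$$
The summands are centred and 2-dependent, with variance $O(h^4)$. The right side is $O_1\{(J^{-1/2}+J\nu)h^2\}$, which proves (iii). ∎

**Lemma 5.** $\sup_{|x-x_0|\le w}|\hat f(x)-f(x)|=O_P(w^{s-2}+k^{-1/4}\log n)$.

**Proof.** In each block $\zeta\in[z_{j'},z_{j''}]$. The two values of $\zeta$ are therefore at least $2w$ apart and within $O(w)$ of $x_0$. On this range $f$ is affine up to $O(w^{s-2})$. It suffices to prove the bound for $\varphi-f(\zeta)$ in one block.

Write $y'=M_{j'}$, $y''=M_{j''}$ and $\Omega=|y''-y'|$. Let $\bar\Omega$ be $2\delta$ plus the range of the $t_j$ in the block. The first and last $M_j$ in the block are independent, and each is asymptotically normal on the scale $k^{-1/2}$, by the Berry–Esseen bound for the counts. Hence $1/\Omega=O_P(k^{1/2})$. Since $\bar\Omega\le\Omega+4\delta$ with probability tending to one, $\bar\Omega/\Omega=O_P(\log^{1/2}n)$.

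Each window has exactly $r$ observations at or below its quantile. Together with Lemma 1(i), this gives
$$\begin{aligned}\sum_jS_j={}&\sum_{l=j''}^{j''+k-1}\{I(Y_l\le y'')-I(Y_l\le y')\}+\sum_j\{I(Y_j<M_{j+1})-I(Y_j\le y')\}\\&-\sum_j\{I(Y_{j+k}<M_j)-I(Y_{j+k}\le y')\},\end{aligned}$$
where $j'\le j<j''$.

Replacing each indicator by the corresponding value of $G_l$ costs $O_P\{(k\bar\Omega\log n)^{1/2}\}$. To see this, subtract from each indicator its version at a fixed threshold $t$, one of the $t_j$ in the block. For the thresholds $y'$ and $y''$, apply Bernstein's inequality to all index intervals and to a grid of mesh $1/n$ within $\bar\Omega$ of $t$. For the thresholds $M_j$ and $M_{j+1}$, the centred sums are forward and reverse martingales with variance $O(k\bar\Omega)$, and Doob's inequality applies. After division by $k\Omega$, the cost is $O_P(k^{-1/4}\log n)$.

Within $O(w)$ of $(x_0,q(x_0))$, the conditional density of $Y$ is $A(x,y)+O(w^{s-2})$ for an affine function $A$. The first sum contributes $k(y''-y')A\{z_{j''},(y'+y'')/2\}$. After a shift of one index, the other two contribute $-w\,\partial_xA\sum_j(M_j-y')$. The total error is $O(k\Omega w^{s-2}+\Omega)$. Thus
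$$\varphi=A\{\zeta,(y'+y'')/2\}+O_P(w^{s-2}+k^{-1/4}\log n).$$

It remains to show that $(y'+y'')/2=q(\zeta)+O_P(\delta')$, where $\delta'=w^2+\delta$. Let $\ell$ be the tangent line to $q$ at $x_0$. With probability tending to one, $M_j=\ell(z_j)+O(\delta')$ throughout the block. Then
$$\Big|\zeta-\frac{z_{j'}+z_{j''}}2\Big|\le C(z_{j''}-z_{j'})\min\Big(1,\frac{\delta'}{\Omega}\Big)+\frac1n,\qquad|\ell'|(z_{j''}-z_{j'})\le\Omega+C\delta'.$$
Multiplying the first bound by $|\ell'|$ and using the second proves the claim. ∎

**Proof of Theorem 2.** (i) Put $u_i=t_{i-k}-q(x_i)$. By (7), the symmetry of $K$ and $\partial_x^2F(0|x)=0$, a second order expansion gives
$$\langle\alpha\rangle_{i_0}=F(\langle u\rangle_{i_0}|x_0)+o(h^2).$$
Lemma 4(iii) then yields $F^{-1}(\hat\alpha|x_0)=\langle u\rangle_{i_0}+Z/f(x_0)+o_P(h^2)$. Applying (8) to $\langle L\rangle_{i_0}$ completes the proof of (i).

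(ii) Let $d_i,e_i,Q$ be $\hat d_i,\hat e_i,\hat Q$ with each $M_j$ replaced by $t_j$, and put $\gamma_i=(t_{i-k}+t_{i+1})/2-q(x_i)$. In window $j_0$,
$$d_{i_0}=O(w),\qquad d_i-d_{i_0},\ e_i,\ \gamma_i=O(w^2).$$
For $|u|,|x-x_0|=O(w)$ we have, with bounded coefficients and $|g|\le B$,
$$F(u|x)=p+f(x)u+\{g+g_1(x-x_0)\}u^2+g_2u^3+O(w^s).$$
The probabilities $\alpha_i$, $\beta_i$ and $G_i(t_{j_0})$ correspond to $u=\gamma_i-d_i$, $\gamma_i+d_i$ and $\gamma_i+\mu_id_i+e_i$. Substitution gives
$$(\alpha_i+\beta_i)/2=p+f(x_i)\gamma_i+\{g+g_1(x_i-x_0)\}d_i^2+O(w^s)\tag{9}$$
and
$$\begin{aligned}G_i(t_{j_0})={}&\lambda_i\beta_i+(1-\lambda_i)\alpha_i+f(x_i)e_i+g\{(\mu_i^2-1)d_i^2+2\mu_id_ie_i\}\\&+g_1(x_i-z_{j_0})(\mu_i^2-1)d_{i_0}^2+g_2(\mu_i^3-\mu_i)d_{i_0}^3+O(w^s).\end{aligned}$$
The terms in $g_1$ and $g_2$ are odd about the centre of the window. By the definition of $t_{j_0}$, averaging gives
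$$p=\operatorname{av}\{\lambda_i\beta_i+(1-\lambda_i)\alpha_i+f(x_i)e_i\}+gQ+O(w^s).\tag{10}$$

Call a quantity *small* if it is $O_P(w^s+hw^2)+o_P(h^2)$. The term $w^2k^{-1/4}\log n$ is small: it is $O(hw^2)$ if $w\ge h\log^4n$, and $o(h^2)$ otherwise. So $w^2(\hat f-f)$ is small, by Lemma 5.

At bandwidth $h^2$, (7) gives $\langle\alpha\rangle_i-\alpha_i=O(wh^2)$, and likewise for $\beta$. The average of $\lambda_i\xi_i'+(1-\lambda_i)\xi_i$ is a sum of $O(k)$ centred terms of size $O(1/k)$, each dependent on boundedly many others. It is therefore $O_P(k^{-1/2})$. Comparing (4) with (10) now shows that $|\hat g-g|\,|\hat Q|$ is small, since clipping only reduces it. By (8), $|\hat g-g|\,|Q|$ is small too.

Now $Q=-\{2/3+o(1)\}d_{i_0}^2+O(|d_{i_0}|w^2+w^4)$, so $\langle d^2\rangle_{i_0}\le C(|Q|+w^4)$. Hence $\hat g\langle\hat d^2\rangle_{i_0}-g\langle d^2\rangle_{i_0}$ is small, whether or not $\hat g$ is consistent.

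By (9) and Lemma 4, the numerator in (5) equals $f(x_0)\langle\gamma\rangle_{i_0}+Z$ plus a small term. It is $O_P(w^2)$, so replacing $\hat f(x_0)$ by $f(x_0)$ makes a small change. Therefore $\hat q-q^*$ is small. Both assertions follow, because $hw^2\le(h^2w^s)^{1/2}$ and $q^*-q(x_0)=O_P(h^2)$. ∎

**Remark 2.** In the stated ranges the limit distribution does not depend on $k$. This is the property sought by Yu (1999), obtained here for windows far wider than the final bandwidth. The estimator $\hat q$ does not use $s$, and $q'(x_0)=0$ is allowed.

## 4. Window Selection and Examples

### 4.1. A known error law

Certification uses three observations spaced $k$ apart. This requirement reflects a real limit.

**Theorem 3.** *Let the errors be standard normal, $p=1/2$, and $k/n\to\kappa\in(1/3,1)$. For large $n$ there are convex sets $\Theta_n\subset[-1,1]^n$ with $\mathcal R(\Theta_n)\le\lceil n^{2/3}\rceil$ and $\mathcal R_k(\Theta_n)\ge cn$.*

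**Proof.** At least $cn$ residue classes modulo $k$ have at most two members in $\{1,\dots,n\}$. Put $m=\lceil n^{2/3}\rceil$, and form $2m$ disjoint groups of such classes, all of the same size, of order $n/m$. For $\omega\in[-1,1]^m$, let the signal equal $\omega_l$ on group $2l-1$, $-\omega_l$ on group $2l$, and zero elsewhere. These signals form $\Theta_n$. It has dimension $m$, so $\mathcal R(\Theta_n)\le m$.

Take $\omega$ uniform on $\{-1,1\}^m$. Each window contains one member of each class, so its pooled distribution is symmetric. By Hoeffding's inequality, with probability tending to one, clipping all observations to $[-\delta,\delta]$ leaves $M$ unchanged, where $\delta=C(\log n/k)^{1/2}$.

For each selected class, record its clipped values, unless they are all $\delta$ or all $-\delta$; in those cases record only a common symbol. The clipped running medians are determined by these records, the unselected observations, and the number of selected classes whose values are all $-\delta$.

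Reversing the sign of the signal on a class preserves the probabilities of the common symbol, of $(\delta,-\delta)$ and of $(-\delta,\delta)$. The other outcomes have probability $O(\delta)$ and a bounded likelihood ratio. The mutual information between $\omega$ and the clipped running medians is thus at most
$$Cn\delta+\log(n+1)=o(m).$$
The signs are independent, so this also bounds the sum of the informations about the individual signs. Their average error probability under any rule is then at least $1/2-o(1)$. Given an estimator, guess $\omega_l$ by the sign of its average over group $2l-1$. Each wrong guess implies a squared error of at least $cn/m$ on that group. ∎

### 4.2. An unknown error law

Let $\mathcal E_n(s)$ be the infimum of those $t$ for which some estimator based on $M$ lies within $t$ of $q(x_0)$ with probability at least $7/8$ throughout $\mathcal P_s$.

**Theorem 4.** *Let $s>2$, $k\ge n^{4/5}$ and $w=k/n\to0$. For large $n$,*
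$$\mathcal E_n(s)\ge c\big[n^{-2/5}+w^s+\min\{w^4,\ w^{5/4}(n\log n)^{-1/4}\}\big],\tag{11}$$
*even if the errors are known to be identically distributed. Consequently:*

(i) *for $2<s\le4$, $\mathcal E_n(s)\asymp n^{-2/5}+w^s$;*

(ii) *for $s\ge4$, $\mathcal E_n(s)=O(n^{-2/5})$ if and only if $k=O(n^{9/10})$.*

The idea is that along a rising trend $M$ displays many response values but hides the indices they came from. The effect of hidden labels is studied in a general setting by Han and Niles-Weed (2024). Here a direct antisymmetry argument suffices.

**Proof.** The term $n^{-2/5}$ is the classical two-point bound for the raw data with normal errors (Stone (1980)). The other two terms come from one construction.

*Step 1: the models.* Put $\delta=C(\log n/k)^{1/2}=o(w)$ and $\rho=w/2-2\delta$. Take either

(a) a smooth $\psi$ supported on $[-1/2,1/2]$ with $\psi'(0)=1$, and $\eta=cw^{s-1}$; or

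(b) $\psi(t)=t(1-t^2)^2$ and $\eta=c\min\{w^3,(n\delta)^{-1/2}\}$.

In both cases $\psi(\pm1)=\psi'(\pm1)=0$. Let $H(u)$ be $\eta\rho\,\psi'(u/\rho)$ times a fixed smooth cutoff that equals one near zero and is supported in $(-p,1-p)$. The Hölder norm of $H$ of order $s$ is $O(c)$.

For $0\le\tau\le1$, let the $Y_i-x_i$ be i.i.d. with distribution function $p+u+\tau H(u)$ on $[-p,1-p]$. For small $c$, the density $g_i$ of $Y_i$ lies in $[1/2,3/2]$ on its support, and the model belongs to $\mathcal P_s$ after recentring. The quantile curves at $\tau=0$ and $\tau=1$ differ by $\eta\rho\{1+o(1)\}$. This has the order of the second term of (11) in case (a), and of the third in case (b).

Since $\int_{-\rho}^{\rho}H=0$, the pooled distribution function of window $j$ equals $p\pm\delta+o(\delta)$ at $z_j\pm\delta$. Let $M_j'$ be $M_j$ clipped to $[z_j-\delta,z_j+\delta]$. By Hoeffding's inequality, $P(M'=M)\to1$.

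The score for $\tau$ is $\mathcal S=\sum_iH'(Y_i-x_i)/g_i(Y_i)$. The total variation distance between the laws of $M'$ at $\tau=0$ and $\tau=1$ is at most $\sup_\tau\|E_\tau(\mathcal S|M')\|_2$. It suffices to make this less than $1/2$, for then any estimator misses one of the two values by half their distance with probability at least $1/4-o(1)$.

*Step 2: one rectangle.* Let $\mathcal I\times\mathcal J$ be a rectangle in the strip $|y-x|\le\rho$. Suppose $x_i,x_l\in\mathcal I$ and $Y_i,Y_l\in\mathcal J$. Then exchanging $Y_i$ and $Y_l$ does not alter $M'$. Indeed, a window containing just one of the two indices has an endpoint in $\mathcal I$, so all of $\mathcal J$ lies on one side of its clipping interval.

Let $\kappa(i,y)=O(\eta)$ be supported on the rectangle, with $\sum_i\kappa(i,y)=0$ and $\int\kappa(i,y)\,dy=0$. Put $V=\sum_i\kappa(i,Y_i)/g_i(Y_i)$. Let $N$ be $|\mathcal J|$ times the number of design points in $\mathcal I$. With sums over those points, define
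$$W=-\frac1N\sum_{i\ne l}\frac{\kappa(i,Y_i)-\kappa(l,Y_i)}{g_i(Y_i)}\Big\{\frac{I(Y_l\in\mathcal J)}{g_l(Y_l)}-|\mathcal J|\Big\}.$$
Both factors in each term are centred, so terms from different pairs are uncorrelated. Each term has second moment $O(\eta^2|\mathcal J|^2)$. Hence $EW=0$ and $EW^2=O(\eta^2)$.

Using $\sum_l\kappa(l,y)=0$, we find
$$V-W=\frac1N\sum_{i\ne l}\frac{\{\kappa(i,Y_i)-\kappa(l,Y_i)\}I(Y_l\in\mathcal J)}{g_i(Y_i)g_l(Y_l)} .$$
The numerators for $(i,l)$ and $(l,i)$ add up to an antisymmetric function of $(Y_i,Y_l)$ supported on $\mathcal J^2$, where $M'$ is symmetric. Therefore $E(V|M')=E(W|M')$.

*Step 3: covering the strip.* Put $\Psi(x,y)=-\eta\rho^2\psi\{(y-x)/\rho\}$, so that $\partial_x\Psi=H(y-x)$ on the strip. At distance $t$ from the edges, the derivatives of $\Psi$ of order $j\le2$ are $O(\eta t^{2-j})$.

Take a Whitney partition of unity $\{\pi_Q\}$ of the open strip (Stein (1970), Chapter VI). The supports are axis-parallel squares $Q$ with bounded overlap, whose sides are comparable to their distances from the edges. Derivatives of $\pi_Q$ of order $j$ are $O(\mathrm{side}^{-j})$. Keep the squares at distance at least $\delta$ from the edges whose vertical range meets $[\rho,1-\rho]$. Their horizontal ranges lie in $[\delta,1-\delta]$.

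For each retained square, the function
$$\kappa_Q(i,y)=n\int_{x_{i-1}}^{x_i}\partial_x\partial_y(\pi_Q\Psi)(x,y)\,dx$$
satisfies the conditions of Step 2 on $Q$ widened by $1/n$. Let $V_Q,W_Q$ be the resulting variables.

There are $O(2^m)$ retained squares with side of order $2^{-m}$, and the horizontal range of each meets boundedly many others of that size. Their $W_Q$ therefore sum to a variable of $L_2$ norm $O(\eta2^{m/2})$. Adding over $m$ gives $\|\sum W_Q\|_2=O(\eta\delta^{-1/2})$. In case (a) only sides of order $w$ contribute, and the bound is $O(\eta w^{-1/2})$.

*Step 4: the remainder.* Let $\Psi_1=\sum\pi_Q\Psi$, summed over the retained squares. Then $\mathcal S-\sum V_Q=\sum_iH_i'(Y_i)/g_i(Y_i)$, where
$$H_i(y)=H(y-x_i)-n\int_{x_{i-1}}^{x_i}\partial_x\Psi_1(x,y)\,dx .$$
Let $\mathcal V_i$ be the convex hull of the clipping intervals of the windows containing $i$. The statistic $M'$ depends on $Y_i$ only through its value clipped to $\mathcal V_i$. This interval lies in $[\rho,1-\rho]$ and within $\rho+3\delta$ of $x_i$.

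On the part of $\mathcal V_i$ where $|y-x_i|\le\rho-C\delta$, we have $\Psi_1=\Psi$, so $H_i=O(\eta/n)$ and $H_i'=O(\eta/k)$. The rest of $\mathcal V_i$ has length $O(\delta)$. There $H_i=O(\eta\delta)$ and $H_i'=O(\eta)$ in case (b), and both vanish in case (a).

Each side of $\mathcal V_i$ has probability at least a fixed positive constant. The integral of $H_i'$ over that side is, up to sign, the value of $H_i$ at the endpoint. Conditioning on the clipped observations thus turns the remainder into a sum of independent centred terms. Its norm is $O(\eta k^{-1/2})$ in case (a), and $O\{\eta(n\delta)^{1/2}\}$ in case (b).

Since $\delta^{-1}\le n\delta$, Steps 2–4 show that $\|E_\tau(\mathcal S|M')\|_2$ is $o(1)$ in case (a) and $O(c)$ in case (b). Taking $c$ small proves (11).

*Step 5: the consequences.* If $k\asymp n^{4/5}$, then $M_{j_0}$ itself has error $O_P(n^{-2/5})$, by (8). If $k/n^{4/5}\to\infty$, apply Theorem 2 with smoothness $\min(s,4)$. Passing to subsequences covers every sequence $k$, which proves (i) and sufficiency in (ii). If $k/n^{9/10}\to\infty$ along a subsequence, both entries of the minimum in (11) are of larger order than $n^{-2/5}$. This proves necessity in (ii). ∎

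### 4.3. A comparison with binning and linear smoothing

Let the errors be i.i.d. with a known law. Compare the curve
$$q(x)=cw^2\cos\{2\pi(x-x_0)/w\}$$
with its translate by $\lfloor k/2\rfloor/n$. Both have bounded first and second derivatives, and they differ by at least $cw^2$ at $x_0$. Every window contains the same multiset of signal values under the two curves.

The running means therefore have the same joint law under both, and so do the quantiles of disjoint bins of size $k$. Each $M_j$ has the same marginal law, so any linear smoother of $M$ with fixed weights has the same expectation, when that exists. All three approaches have worst-case root mean square error of order at least $w^2$. Table 1 collects the conclusions.

Table 1. Largest windows compatible with the rate $n^{-2/5}$ for twice differentiable curves.

| summary and second step | error law | limit on $k$ |
|---|---|---|
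| bins or running means, any second step | known | at most of order $n^{4/5}$ |
| running quantiles, linear second step | known | at most of order $n^{4/5}$ |
| running quantiles, best second step | unknown, $2<s\le4$ | of order $n^{1-2/(5s)}$ |
| running quantiles, best second step | unknown, $s\ge4$ | of order $n^{9/10}$ |
| running quantiles, best second step | known, as in Theorem 2 | any $o(n)$, at an interior point |
| running quantiles, best second step | known, as in Theorem 1 | at least $n/3$, in average square error over bounded curves |

Overlap thus gives a gain of polynomial order over binning, but only a nonlinear second step can collect it. Theorem 2 does not treat random designs, boundary points or narrow windows. For $s>4$ the threshold is determined, while the exact rate for windows far above it remains open.

## References

Arias-Castro, E. and Donoho, D. L. (2009). Does median filtering truly preserve edges better than linear filtering? *Ann. Statist.* **37**, 1172-1206.

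Bhattacharya, P. K. and Gangopadhyay, A. K. (1990). Kernel and nearest-neighbor estimation of a conditional quantile. *Ann. Statist.* **18**, 1400-1415.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273-325.

Brown, L. D., Cai, T. T. and Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* **36**, 2055-2084.

Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *Ann. Statist.* **37**, 3204-3235.

Fan, J., Hu, T.-C. and Truong, Y. K. (1994). Robust non-parametric function estimation. *Scand. J. Statist.* **21**, 433-446.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Healy, M. J. R., Rasbash, J. and Yang, M. (1988). Distribution-free estimation of age-related centiles. *Ann. Human Biol.* **15**, 17-22.

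Huang, T. S., Yang, G. J. and Tang, G. Y. (1979). A fast two-dimensional median filtering algorithm. *IEEE Trans. Acoust. Speech Signal Process.* **27**, 13-18.

Impagliazzo, R. and Kabanets, V. (2010). Constructive proofs of concentration bounds. In *APPROX/RANDOM 2010*, 617-631. Springer, Berlin.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* **32**, 1781-1804.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38-53.

Mallows, C. L. (1980). Some theory of nonlinear smoothers. *Ann. Statist.* **8**, 695-715.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* **69**, 1244-1260.

Siddiqui, M. M. (1960). Distribution of quantiles in samples from a bivariate population. *J. Res. Nat. Bur. Standards* **64B**, 145-150.

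Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8**, 1348-1360.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Ann. Statist.* **47**, 1634-1662.

Yu, K. (1999). Smoothing regression quantile by combining k-NN estimation with local linear kernel fitting. *Statist. Sinica* **9**, 759-774.

Yu, K. and Jones, M. C. (1998). Local linear quantile regression. *J. Amer. Statist. Assoc.* **93**, 228-237.
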